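# Precoded Polar Codes under List Decoding: A Longer List Can Fail, and Subtractive Pruning Is Competitive

Claude

*Autonomous unpublished manuscript*

*Abstract*—**Li, Xing, and Shen proved that polar codes achieve the symmetric capacity under successive cancellation list (SCL) decoding, but could not order the error probabilities of different list sizes. We show that, for polar codes with dynamic frozen bits, large list sizes obey no such order. Fix a binary-input discrete memoryless channel with positive capacity and positive transition probabilities, and label each power of two above a (very large) absolute constant as good or bad. Then there is a sequence of codes, with rates tending to the symmetric capacity, whose SCL error probability tends to 0 at every good list size and to 1 at every bad one. List size one is exceptional: a list of size $L$ never has more than $1+1/L$ times its error probability. We also give a remedy. If the weight of the best discarded path is subtracted from the weights of the survivors, the error probability is at most $(L+1)/(L+1-\ell)$ times that of every decoder that keeps $\ell\le L$ paths and reads the frozen bits causally. All error probabilities are averaged over the frozen values.**

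## I. INTRODUCTION AND PRELIMINARIES

Let $W:\{0,1\}\to\mathcal Y$ be a binary-input discrete memoryless channel (B-DMC) with finite output alphabet, symmetric capacity $I(W)$, and Bhattacharyya parameter $Z(W)$. We write $u_1^i$ for $(u_1,\dots,u_i)$ and call such a binary vector a *path*.

For $N=2^n$, let $G_N\triangleq B_NF^{\otimes n}$, where $F=\left[\begin{smallmatrix}1&0\\1&1\end{smallmatrix}\right]$ and $B_N$ is the bit-reversal matrix. This matrix is its own inverse. Throughout, $U=U_1^N$ is uniform, $X=UG_N$ is sent over $N$ uses of $W$, and $Y$ is received. The channel from $U_i$ to $(Y,U_1^{i-1})$ is denoted by $W_N^{(i)}$. The *metric* of a path $v_1^i$ is $W_N^{(i)}(Y,v_1^{i-1}|v_i)$.

*Theorem 1* [1], [2]: The maximum-likelihood decision on $U_i$ from $(Y,U_1^{i-1})$ errs with probability at most $Z(W_N^{(i)})$. The fraction of indices with $Z(W_N^{(i)})\le N^{-2}$ tends to $I(W)$.

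*Definition 1*: A *precoded polar code* is specified by an information set $\mathcal A\subseteq\{1,\dots,N\}$ of size $K$, a linear function $f_i$ for every $i\in\mathcal A^c$, and an optional final check function $h$. Its codewords are the vectors $uG_N$ with

$$u_i\oplus f_i(u_1^{i-1})=\sigma_i\quad(i\in\mathcal A^c),\qquad h(u)=\sigma_{N+1}.\tag{1}$$

The $\sigma_i$ are the *frozen values*. For $i\in\mathcal A$, $\sigma_i$ is void.

With all $f_i=0$, this gives the coset codes of [1] and, through $h$, the codes with cyclic redundancy check (CRC) or other precoding of [3], [4]. Nonzero $f_i$ are the dynamic frozen bits used in [5], [6].

As in [1], [4], we average over the frozen values. That is, $U$ is uniform, and the values $\sigma_i$ obtained by putting $u=U$ in (1) are given to the decoder.

*Definition 2* [3]: The decoder $\mathrm{SCL}_L$ starts from the void path. At $i\in\mathcal A^c$, it extends each listed path as (1) requires. At $i\in\mathcal A$, both extensions of each listed path are *candidates*, and it keeps the $L$ candidates of largest metric, or all of them if there are fewer. Ties may be broken in any way that does not use later frozen values. The output is the most likely listed path that passes the final check, or a failure if there is none.

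The successive cancellation (SC) decoder is $\mathrm{SCL}_1$. For a list decoder $\mathcal D$, let $\bar e(\mathcal D)$ be the probability that its output is not $U$, and let $P_e(\mathcal D)\le\bar e(\mathcal D)$ be the probability that $U$ is missing from its final list.

*Theorem 2* [4]: If all $f_i=0$ and there is no final check, then $\bar e(\mathrm{SCL}_L)\le2\sum_{i\in\mathcal A}Z(W_N^{(i)})$ for every $L$.

Thus SCL decoding inherits the usual *bound* for SC decoding. Li, Xing, and Shen [4] remark that their proof does not compare the error probabilities themselves, because the lists are not nested as $L$ grows. Behind this remark is a basic question. If a code is decoded reliably with some list size, is it decoded reliably with a larger one?

We answer this question in three parts.

1. If the smaller size is one, the answer is yes, with a loss of at most a factor $1+1/L$ (Theorem 3).
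2. In general the answer is no. On every B-DMC with positive capacity and positive transition probabilities, success and failure can be prescribed freely on sufficiently large and sufficiently separated list sizes, at rates tending to $I(W)$ (Theorem 4). This is our main result. The codes use dynamic frozen bits.
3. After a small change to the pruning rule, the answer is always yes. The new decoder competes with every causal pruning rule, including rules designed for the particular code (Theorem 5).

Earlier analyses of list size concern scaling exponents [7] and the size needed to approach maximum-likelihood performance [8]. The comparison closest to Theorem 5 that we know is that of Wang and Guruswami [9], who compare a sampling decoder with list decoders up to an additive error term. Our bound is multiplicative, so it remains useful at small error probabilities. Harm from a longer list has been observed for quantized polar decoders [10] and for heuristic beam search [11]. In Theorem 4 the metrics are exact and the channel is fixed.

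The subtraction in Theorem 5 is borrowed from the frequent-items algorithm of Misra and Gries [12]. Its analysis is related to the tail bound of [13] and to the competitive analysis of caching [14], [15].

Section II compares SCL decoding with SC decoding. Section III proves the main result. Section IV introduces subtractive pruning. Section V gives some extensions and a conclusion.

## II. SUCCESSIVE CANCELLATION LIST DECODING

Let $\mathcal F_i$ be the information consisting of $Y$, $\sigma_1^i$, and any private randomness of the decoders. Put

$$p_i(v)\triangleq\Pr(U_1^i=v\mid\mathcal F_i),\qquad p_{N+1}(v)\triangleq\Pr(U=v\mid\mathcal F_{N+1}).$$

Among the paths of length $i$ that satisfy the constraints read so far, $p_i$ is proportional to the metric.

*Definition 3*: A *causal list decoder* forms lists $\mathcal K_i\subseteq\{0,1\}^i$ such that $\mathcal K_i$ is determined by $\mathcal F_i$ and each of its paths extends a path of $\mathcal K_{i-1}$. Its output $\hat U$ is a member of $\mathcal K_N$ or a failure, and is determined by $\mathcal F_{N+1}$. It has *list size* $\ell$ if always $|\mathcal K_i|\le\ell$.

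No limit is placed on the computation that such a decoder performs.

*Theorem 3*: For any B-DMC, any precoded polar code, and any $L\ge1$,

$$\bar e(\mathrm{SCL}_L)\le\Big(1+\frac1L\Big)\bar e(\mathrm{SC}).\tag{2}$$

For any causal list decoder $\mathcal D$ with list size $\ell\le L$,

$$\bar e(\mathrm{SCL}_L)\le\Big(1+\frac{K\ell}{L+1-\ell}\Big)\bar e(\mathcal D).\tag{3}$$

We first deal with the final selection, by the argument of [4, Proposition 2].

*Proposition 1*: Let $\mathcal D$ and $\mathcal D'$ be causal list decoders with lists $\mathcal K_i$ and $\mathcal L_i$. If $\mathcal D'$ selects its output as in Definition 2, then

$$\bar e(\mathcal D')\le\bar e(\mathcal D)+\Pr(U\in\mathcal K_N\setminus\mathcal L_N).$$

The same inequality holds with $P_e$ in place of $\bar e$.

*Proof*: The statement for $P_e$ is immediate. If $\hat U$ is the output of $\mathcal D$, then

$$1-\bar e(\mathcal D')=\mathbb E\max_{v\in\mathcal L_N}p_{N+1}(v)\ge\mathbb E\big[p_{N+1}(\hat U)\mathbf 1\{\hat U\in\mathcal L_N\}\big]=\Pr(\hat U=U\in\mathcal L_N).$$

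The last probability is at least $1-\bar e(\mathcal D)-\Pr(U\in\mathcal K_N\setminus\mathcal L_N)$. ∎

*Proposition 2*: Let $\mathcal L_i$ be the lists of $\mathrm{SCL}_L$ and $\mathcal K_i$ those of a causal list decoder $\mathcal D$. Let $\mathcal J_i$ be the set of candidates discarded by $\mathrm{SCL}_L$ at step $i$ that belong to $\mathcal K_i$. Suppose that $\mathcal J_i$ is always nonempty for at most $\nu$ indices $i$, and that $|\mathcal K_i|\le\ell\le L$ at those indices. Then

$$\Pr(U\in\mathcal K_N\setminus\mathcal L_N)\le\frac{\nu\ell}{L+1-\ell}P_e(\mathcal D).$$

*Proof*: If $\mathcal J_i\ne\emptyset$, then $\mathcal L_i$ has $L$ paths, of which at most $\ell-1$ lie in $\mathcal K_i$. Each of the others is at least as likely as each member of $\mathcal J_i$. Hence

$$\Pr(U_1^i\in\mathcal J_i\mid\mathcal F_i)\le\frac{\ell}{L+1-\ell}\,\mathbf 1\{\mathcal J_i\ne\emptyset\}\Pr(U_1^i\notin\mathcal K_i\mid\mathcal F_i).$$

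The event $U_1^i\notin\mathcal K_i$ implies $U\notin\mathcal K_N$. The event $U\in\mathcal K_N\setminus\mathcal L_N$ implies $U_1^i\in\mathcal J_i$ for some $i$. Take expectations and sum over $i$. ∎

*Proof of Theorem 3*: Candidates are discarded only at information indices, so $\nu=K$ gives (3). If $\mathcal D$ keeps a single path, we may take $\nu=1$, since no extension of a discarded path is ever a candidate. This gives (2). ∎

## III. PRECODED POLAR CODES

The factor in (3) grows with the code dimension. Our main result shows that no factor depending only on the two list sizes can replace it.

*Theorem 4*: There is an absolute constant $L_0$ with the following property. Let $W$ be a B-DMC with $I(W)>0$ and all transition probabilities positive. Let $\mathcal G$ and $\mathcal B$ be finite or infinite sets of integers, all at least $L_0$, such that $|L-L'|\ge L_0$ for $L\in\mathcal G$ and $L'\in\mathcal B$. Then there is a sequence of precoded polar codes with dynamic frozen bits, whose rates tend to $I(W)$, such that as $N\to\infty$,

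$$\bar e(\mathrm{SCL}_L)\to0\quad\text{for every }L\in\mathcal G,\qquad P_e(\mathrm{SCL}_L)\to1\quad\text{for every }L\in\mathcal B.$$

For example, $\mathcal G$ and $\mathcal B$ may be any partition of the powers of two from $L_0$ on. Alternatively, size $L_0$ may succeed while every fixed size from $2L_0$ on fails.

The proof has two parts. We first produce the behavior in an ideal model, which is a form of the $M$-algorithm [16] on a Gaussian channel. We then show that a precoded polar code can simulate any instance of that model.

*Definition 4*: A *program* is a finite sequence of instructions of two kinds.

- A *branch* introduces a new bit.
- An *observation of bit $j$ with mean $m\in(0,\infty]$* draws an independent normal variable $\Lambda$ with mean $m$ and variance $2m$. If $m=\infty$, then $\Lambda=\infty$, and the observation is called a *check*.

A *pattern* $b$ assigns values to the bits introduced so far. Its *cost* is the sum of the observations made so far of the bits with $b_j=1$. The program is *closed* if every bit is eventually checked.

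A *run with list size $L$* starts from the void pattern. At each branch it keeps the $L$ cheapest extensions of its patterns, or all of them if there are fewer, with ties broken arbitrarily.

The zero pattern, which has cost zero, represents the transmitted path. Patterns of finite cost are called *live*. To *draw* a bit means to branch and then observe the new bit.

*Proposition 3*: There is an absolute constant $L_0$ with the following property. For finite sets $\mathcal G,\mathcal B$ as in Theorem 4 and $\eta>0$, there is a closed program such that, with probability at least $1-\eta$,

- every run with list size in $\mathcal G$ keeps the zero pattern, and
- every run with list size in $\mathcal B$ discards it.

*Proof*: Put

$$w=80000,\qquad C=2^w,\qquad k=C+2,\qquad L_0=16C.$$

Fix $L^*\in\mathcal B$ and let $H=\lfloor L^*/4\rfloor$. Let $\mu$ be a large parameter and $T=\lceil e^{0.2\mu}\rceil$. All asymptotic notation in this proof refers to $\mu\to\infty$ with $\mathcal G,\mathcal B$ fixed. Consider the following closed program $\Gamma(L^*)$.

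1. Draw $H$ *ballast* bits with mean $0.97\mu$.
2. Draw $H$ *decoy* bits with mean $0.94\mu$, and then check all of them.
3. Branch once, introducing the *twin* bit.
4. Perform $T$ *rounds*. In each round, draw $k$ *test* bits with mean $\mu$, and then check all of them.
5. Check the ballast bits and the twin bit.

The idea is as follows. In a short list, the decoys push out much of the ballast and leave free space when they are checked. A list of size $L^*$ retains the ballast, which the twin bit doubles until it fills the list. A longer list has room for both the ballast and the tests.

Write $\Lambda_j$ for the finite observation of bit $j$, and $\Lambda(S)=\sum_{j\in S}\Lambda_j$. Almost surely, distinct sets have distinct costs. At a branch, a live candidate consists of a set $S$ of drawn, unchecked bits, together with values for the unobserved bits. Each set thus accounts for at most two candidates in steps 1–3 and at most four in step 4.

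Call a drawn bit *typical* if $\Lambda_j$ differs from its mean by less than $0.01\mu$. A bit is atypical with probability at most $2e^{-\mu/40000}$. The Gaussian tail bound and the identity $\mathbb Ee^{-\Lambda_j}=1$ give, for any fixed collection of bits and any $d\geq0$,

$$\Pr(\text{more than }w\text{ bits are atypical})=O(e^{-2\mu}),\tag{4}$$

$$\Pr(\Lambda(S)\le-d)\le e^{-d},\qquad\Pr(\Lambda_j\le0.05\mu)\le e^{-0.21\mu}.\tag{5}$$

We also use the following fact, in which $M=\lfloor L/2\rfloor$.

$(*)$ At each branch in steps 1 and 2, a run keeps both extensions of each of the $M$ cheapest sets of bits drawn so far, and at most one other live candidate.

Indeed, if a set is among the $M$ cheapest, then so was its restriction to the earlier bits. The claim follows by induction.

**List sizes in $\mathcal G$.** Fix $L\in\mathcal G$. By (4), we may assume that at most $w$ of the ballast and decoy bits are atypical.

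If the zero pattern is discarded in steps 1–3, then at least $L/2>C$ sets have nonpositive cost. One of them contains a typical bit. Removing that bit leaves a set of cost below $-0.93\mu$. By (5), this has probability $O(e^{-0.93\mu})$.

Let $\mathcal S$ be the family of ballast sets that are live in the list after step 2. We claim that

$$|\mathcal S|\le\max\{C,\ M-H+w+1\}+1.\tag{6}$$

Apply $(*)$ at the last branch of step 2, and consider the decoy-free sets among the $M$ cheapest. If none contains a typical bit, there are at most $C$ of them. Otherwise, take one that does, and replace its typical ballast bit by any typical decoy already drawn. This gives at least $H-1-w$ cheaper sets containing a decoy, all among the $M$ cheapest. So (6) holds.

Call a round *regular* if the following conditions hold for the ballast bits and the test bits of that round.

(a) At most $w$ bits are atypical.

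(b) Every set has cost greater than $-1.01\mu$.

(c) There are no $S$ and $j\notin S$ with $\Lambda(S)\le-0.96\mu$ and $\Lambda_j\le0.05\mu$.

By (4), (5), and independence, a round is irregular with probability $O(e^{-1.01\mu})$.

Consider a branch in a regular round. Let $S^*$ be the set of drawn, unchecked bits with negative observations, and put $D=-\Lambda(S^*)<1.01\mu$. Then

$$\Lambda(S)\le0\iff\sum_{j\in S\triangle S^*}|\Lambda_j|\le D.$$

Suppose that this holds and that $S\triangle S^*$ contains a typical bit and another bit $j$. Then $0.96\mu+|\Lambda_j|<D$. It follows that $|\Lambda_j|<0.05\mu$ and $\Lambda(S^*\setminus\{j\})<-0.96\mu$, contrary to (c).

Hence $S\triangle S^*$ is a set of atypical bits, a single test bit, or a single ballast bit. Sets of the last kind have distinct ballast parts, and the ballast part of every live candidate lies in $\mathcal S$. The number of candidates of nonpositive cost is therefore at most

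$$4\big(C+k+\min\{H,|\mathcal S|\}\big).\tag{7}$$

If $L\ge L^*+L_0$, then (7) is at most $4C+4k+L^*\le L$.

If $L\le L^*-L_0$, then $4H\ge L+L_0-3$. By (6), the quantity (7) is at most

$$\max\{8C+4k+4,\ L-L_0+4C+4k+4w+11\}\le L.$$

In both cases the zero pattern survives every regular round. Thus some run of size $L$ discards it with probability at most

$$O(e^{-0.93\mu})+T\cdot O(e^{-1.01\mu})=O(e^{-0.81\mu}).\tag{8}$$

**The list size $L^*$.** Assume that all ballast and decoy bits are typical, which has probability $1-o(1)$. At the last branch of step 2, the $2H$ sets of size at most one are the cheapest. By $(*)$, the empty set and all ballast singletons survive step 2. They are then the $H+1$ cheapest live sets, so they survive step 3 with both twin values.

Let $\mathcal P$ consist of the empty set and the $H-C$ cheapest ballast singletons. Call a round *quiet* if at most $w$ of its test bits are atypical and all their observations exceed $0.05\mu$. A round is quiet with probability $1-O(e^{-0.21\mu})$.

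In a quiet round, consider a set that costs no more than the most expensive member of $\mathcal P$. Its cost is below $0.98\mu$. So it is either one of the $H-C$ singletons in $\mathcal P$, or a possibly empty set of atypical test bits. There are at most $H$ such sets, and they give at most $4H\le L^*$ candidates. Therefore every member of $\mathcal P$ survives each branch of the round with all four candidates. The same is true at the first branch of the next round, whether or not that round is quiet.

Number the test bits of a round $1,\dots,k$. Call the round *lethal* if

$$\Lambda_1\le-\mu\qquad\text{and}\qquad\Lambda_j<\mu\quad(2\le j\le k).$$

This has probability $e^{-\mu-o(\mu)}$.

Suppose that a lethal round is preceded only by quiet rounds and that the zero pattern survives it. Then every candidate of negative cost is kept at every branch of that round. At its last branch, there are consequently four candidates for each of the sets

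$$P\cup\{1\}\quad(P\in\mathcal P),\qquad\{1,j\}\quad(2\le j\le k-1).$$

These are $(H-C+1)+(k-2)=H+1$ sets of negative cost. Since $4(H+1)>L^*$, we have a contradiction.

A lethal round is not quiet, so the possible positions of this round give disjoint events. Hence there is an event, determined by the observations, on which every run of size $L^*$ discards the zero pattern, and whose probability is at least

$$(1-o(1))\,T\,e^{-\mu-o(\mu)}=e^{-0.8\mu-o(\mu)}.\tag{9}$$

**Repetition.** For each $L^*\in\mathcal B$, take $\lceil e^{0.805\mu}\rceil$ copies of $\Gamma(L^*)$, and concatenate all the copies. At the start of a copy, only the zero pattern can be live, and a pattern of infinite cost never displaces a live one. So the analysis applies to each copy that the zero pattern reaches.

By (8), the total failure probability for the sizes in $\mathcal G$ is $O(e^{-0.005\mu})$. The events in (9) are independent across copies, so for every $L^*\in\mathcal B$ one of them occurs with probability $1-o(1)$. Taking $\mu$ large completes the proof. ∎

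The difficulty in simulating a program is that a wrong decision changes the later synthetic channels. A ballast path must keep its relative metric while many further frozen bits are read. We achieve this by confining all earlier differences between paths to two almost useless channel inputs.

*Proposition 4*: Let $W$ be as in Theorem 4. Fix a closed program and $\eta>0$. For all sufficiently large $N$, one can choose $i_0\le\eta N$, the information indices and functions $f_i$ up to $i_0$, and a coupling with the observations of the program, such that the following hold with probability at least $1-\eta$.

i) For every $L$, the differences between the paths of $\mathrm{SCL}_L$ and $U$ at the information indices up to $i_0$ form a run of the program with list size $L$.

ii) Among the paths of length $i_0$ satisfying (1), $U_1^{i_0}$ has strictly the largest metric.

*Proof*: Put

$$\lambda_j=\ln\frac{W(Y_j|X_j)}{W(Y_j|X_j\oplus1)}.$$

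These variables are bounded, independent, and identically distributed. Given $\lambda$, let $\zeta_j$ be independent bits with log-likelihood ratios (LLRs) $\ln[\Pr(\zeta_j=0)/\Pr(\zeta_j=1)]=\lambda_j$, and let $\alpha=\zeta G_N$.

The metric of the path $U_1^i\oplus a$ is proportional to $\Pr(\alpha_1^i=a\mid\lambda)$. By linearity, the path satisfies (1) exactly when $a$ satisfies (1) with zero frozen values.

We use the recursive structure of $G_N$ [1]. Cut the input of a polar transform into consecutive blocks of length $2q$, a power of two, and apply $G_{2q}$ to each block. Cut the output of the whole transform into $2q$ consecutive *layers* of equal length. Then layer $l$ is the polar transform of the vector formed by the $l$th outputs of the blocks.

For a block with independent inputs whose LLRs are at most $\delta$ in magnitude, the usual LLR recursions give two facts.

- Given that outputs $1,\dots,q-1$ are zero, the LLR of output $q$ is $\xi_1+\dots+\xi_q$. Here $\xi_l$ is the LLR of the sum of inputs $2l-1$ and $2l$, so $|\xi_l|\le\delta$.
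- Given any values of outputs $1,\dots,q$, the LLR of output $q+1$ is at most $2\delta$ in magnitude.

**Stages.** We construct nested intervals of indices $\mathcal I_0\supset\mathcal I_1\supset\cdots$, with $|\mathcal I_r|=N/Q_r$. The restriction of $\alpha$ to $\mathcal I_r$ is the polar transform of a vector, whose entries we call the inputs of $\mathcal I_r$.

Let $\mathcal I_0$ consist of the first $N/Q_0$ indices, where $Q_0$ is a power of two. Its inputs are the parities of consecutive groups of $Q_0$ bits $\zeta_j$. The value of $\tanh(\mathrm{LLR}/2)$ multiplies under parities, and $\lambda_j$ is bounded. So these inputs have LLRs bounded by a number $\delta_0$ that tends to zero as $Q_0\to\infty$.

Stage $r$ is specified by a power of two $q$ and a program bit $j(r)$. Cut $\mathcal I_{r-1}$ into $2q$ layers, and let $\mathcal I_r$ be layer $q+1$. Thus $Q_r=2qQ_{r-1}$. The difference vector $a$ belonging to a pattern $b$ is required to be

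- zero on layers $1,\dots,q-1$, and
- $b_{j(r)}$ times the second row of $G_{N/Q_r}$ on layer $q$.

Equivalently, the first $q$ outputs of block 2 are $(0,\dots,0,b_{j(r)})$, and those of every other block are zero.

A branch is implemented by one stage with $q=1$, in which $j(r)$ is the new bit. The second row begins with a one. We declare the first index of the stage to be an information index, so that the entry of $a$ there is $b_{j(r)}$.

An observation of bit $j$ is implemented by several stages with $j(r)=j$, chosen below. These contain no information index. In this way every $f_i$ is either zero or a copy of an earlier information bit.

**Metrics.** Let $\pi_r(b)$ be the probability, given $\lambda$, that $\alpha$ agrees with the difference vector of $b$ at all indices before $\mathcal I_r$. Conditioned on this event, the following hold by induction on $r$.

- The inputs of $\mathcal I_r$ are independent.
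- Their LLRs are bounded by $\delta_r\triangleq2^r\delta_0$.
- The LLR of input $\beta$ uses only the $\beta$th group of $Q_r$ variables $\lambda_j$, and does not depend on $b$ if $\beta\ge3$.

At stage $r$, the ratio $\pi_r(b)/\pi_{r-1}(b)$ is a product over blocks. Blocks $3,4,\dots$ contribute factors independent of $b$. Block 2 contributes a factor proportional to $\exp(-b_{j(r)}\Theta_r)$, where $\Theta_r=\xi_1+\dots+\xi_q$.

Block 1 depends on $b$ only through the LLRs of its first two inputs. Changing one LLR within $[-\delta,\delta]$ changes the probability of any event by a factor between $e^{-\delta}$ and $e^\delta$. Therefore

$$\Big|-\ln\frac{\pi_r(b)}{\pi_r(0)}-\sum_{s\le r}b_{j(s)}\Theta_s\Big|\le2\sum_{s<r}\delta_s.\tag{10}$$

For a branch stage, $|\Theta_r|\le\delta_{r-1}$. The entry of $\alpha$ at its information index is the parity of all inputs of $\mathcal I_{r-1}$, so its conditional LLR is also bounded by $\delta_{r-1}$.

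It follows that, at each information index and at the end, the negative log-metric of a path relative to the transmitted path equals

$$\sum_{s}b_{j(s)}\Theta_s\tag{11}$$

up to an error of at most $4\sum_r\delta_r$. Here $s$ runs over the completed observation stages.

The variable $\Theta_r$ uses only the $\lambda_j$ with $Q_r<j\le2Q_r$. These ranges are disjoint, so the $\Theta_r$ are independent.

**Choice of the stages.** Within a stage, the $\xi_l$ are independent and identically distributed, with a law fixed by the earlier stages. Each is the LLR in favor of the transmitted bit on a synthetic channel with positive transition probabilities. Hence $\mathbb Ee^{-\xi}=1$.

Since $I(W)>0$, the variable $\lambda_j$ is not identically zero, and both LLR recursions preserve this property. Jensen's inequality gives $\mathbb E\xi>0$. If $|\xi|\le\delta$, expansion of $\mathbb Ee^{-\xi}=1$ gives

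$$\operatorname{Var}\xi=(2+O(\delta))\,\mathbb E\xi.\tag{12}$$

Fix a large integer $J$. We use at most $J$ stages per instruction, so we may first choose $Q_0\ge1/\eta$ large enough that $\sum_r\delta_r\le1/J$.

For an observation of mean $m$, set a target equal to $m$, or to $J$ if $m=\infty$. At each stage, take the largest power of two $q$ for which $q\,\mathbb E\xi$ does not exceed the remaining target, and subtract $q\,\mathbb E\xi$ from the target. Stop after $J$ stages, or when no such $q$ exists. Each stage at least halves the remaining target, and an early stop leaves less than $1/J$.

Now let $J\to\infty$. If $m<\infty$, the sum of the corresponding $\Theta_r$ is a sum of independent variables bounded by $1/J$. Its mean tends to $m$, and by (12) its variance tends to $2m$. By the Lindeberg central limit theorem, it converges in law to the required observation. For a check, the sum tends to infinity in probability, by Chebyshev's inequality.

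By Skorokhod's representation theorem, we may couple these independent sums with the observations of the program so that they converge almost surely. There are only finitely many patterns and instructions, and the error in (11) is at most $4/J$. So for large $J$, with probability at least $1-\eta$, every strict inequality between two costs also holds between the corresponding negative log-metrics.

This gives i), since a run may break ties arbitrarily. Let $i_0$ be the last index before the final interval. Then ii) holds because the program is closed. Finally, $i_0\le N/Q_0\le\eta N$, and the construction works whenever $N$ is at least twice the last $Q_r$. ∎

*Proof of Theorem 4*: For an integer $t$, apply Propositions 3 and 4 with $\eta=1/t$ to the members of $\mathcal G$ and $\mathcal B$ that do not exceed $t$. Let $t=t(N)$ tend to infinity slowly enough that the construction fits in length $N$.

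Beyond $i_0$, declare $i$ to be an information index if $Z(W_N^{(i)})\le N^{-2}$, and put $f_i=0$ otherwise. Use no final check. Since $i_0=o(N)$, the rate tends to $I(W)$ by Theorem 1.

If $L\in\mathcal B$ and $L\le t$, the transmitted path has been discarded by step $i_0$ with probability at least $1-2/t$.

Let $L\in\mathcal G$ and $L\le t$. Define $\mathcal D$ to copy $\mathrm{SCL}_L$ up to $i_0$, and then to continue from the most likely listed path by SC decoding. Propositions 3 and 4 and Theorem 1 give $\bar e(\mathcal D)\le2/t+1/N$. Proposition 2 applies to $\mathcal D$ with $\nu=\ell=1$. With Proposition 1, it yields

$$\bar e(\mathrm{SCL}_L)\le2\,(2/t+1/N)\to0.\qquad∎$$

*Remark*: These codes differ from ordinary polar codes only in the first $o(N)$ indices. At a bad list size the transmitted path is absent from the list, so even a genie making the final selection would fail.

*Remark*: If $W$ is symmetric, the law of $\lambda$ does not depend on $U$. With ties broken uniformly at random, the error probabilities are then the same for all frozen values. In that case the codes of Theorem 4 may be taken to be linear.

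## IV. SUBTRACTIVE LIST DECODING

In Section III, the ballast paths stay on the list while they cause many other paths to be discarded. The following rule charges a path each time this happens.

*Definition 5*: The *subtractive list decoder* $\mathrm{SUB}_L$ attaches a factor $r(v)\in[0,1]$ to each path. The void path has factor one, and an extension inherits the factor of its parent.

At an information index, the *credit* $c(v)$ of a candidate is $r(v)$ times its metric. Let $\Delta$ be the $(L+1)$st largest credit, or zero if there are at most $L$ candidates. The decoder keeps the $L$ candidates of largest credit, or all of them if there are fewer. It then lowers their factors so that

$$c(v)\leftarrow c(v)-\Delta.\tag{13}$$

Frozen indices and the final selection are treated as in Definition 2. In particular, the final selection uses the metrics, not the credits.

Compared with $\mathrm{SCL}_L$, this needs one more number per path and $O(L)$ more arithmetic operations per information bit.

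*Theorem 5*: For any B-DMC, any precoded polar code, and any causal list decoder $\mathcal D$ with list size $\ell\le L$,

$$\bar e(\mathrm{SUB}_L)\le\frac{L+1}{L+1-\ell}\,\bar e(\mathcal D),\qquad P_e(\mathrm{SUB}_L)\le\frac{L+1}{L+1-\ell}\,P_e(\mathcal D).$$

*Proof*: The rule is unchanged if all metrics at a step are multiplied by a positive constant. So we may use $p_i$ as the metric. Let $\Delta_i$ be the amount subtracted at step $i$, with $\Delta_i=0$ at frozen indices. Let $\mathcal L_i$ and $\mathcal K_i$ be the lists of $\mathrm{SUB}_L$ and $\mathcal D$.

Let $r_i$ be the factor of $U_1^i$ after step $i$, taken to be zero if that path is not listed. Then $1=r_0\ge r_1\ge\dots\ge r_N\ge0$.

At step $i$, each candidate $v$ loses credit $\min\{c(v),\Delta_i\}$, whether it is kept or discarded. Hence, for any set $\mathcal V$ of paths determined by $\mathcal F_i$,

$$\mathbb E\big[(r_{i-1}-r_i)\mathbf 1\{U_1^i\in\mathcal V\}\mid\mathcal F_i\big]=\sum_{\text{candidates }v\in\mathcal V}\min\{c(v),\Delta_i\}.\tag{14}$$

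For $\mathcal V=\mathcal K_i$, the right-hand side is at most $\ell\Delta_i$. Since $U\in\mathcal K_N$ implies $U_1^i\in\mathcal K_i$ for all $i$, summation gives

$$\Pr(U\in\mathcal K_N\setminus\mathcal L_N)\le\mathbb E\big[(1-r_N)\mathbf 1\{U\in\mathcal K_N\}\big]\le\ell\sum_i\mathbb E\Delta_i.\tag{15}$$

If $\Delta_i>0$, at least $L+1$ candidates have credit at least $\Delta_i$. So for the complement of $\mathcal K_i$, the right-hand side of (14) is at least $(L+1-\ell)\Delta_i$. Since $U_1^i\notin\mathcal K_i$ implies $U\notin\mathcal K_N$, summation gives

$$(L+1-\ell)\sum_i\mathbb E\Delta_i\le\mathbb E\big[(1-r_N)\mathbf 1\{U\notin\mathcal K_N\}\big]\le P_e(\mathcal D).\tag{16}$$

Combine (15), (16), and Proposition 1. ∎

*Remark*: The decoder $\mathrm{SUB}_{2\ell}$ has at most twice the error probability of the best causal decoder with list size $\ell$. If some causal decoder with a fixed list size $\ell$ has vanishing error probability on a sequence of codes, then so does $\mathrm{SUB}_L$ for every $L\ge\ell$. Thus the behavior in Theorem 4 cannot occur for $\mathrm{SUB}_L$.

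*Remark*: Read in the other direction, Theorem 5 is a converse. A simulation of $\mathrm{SUB}_L$ estimates a lower bound on the error probability of all causal pruning rules of list size $\ell$.

## V. SOME EXTENSIONS AND CONCLUSION

First, the list size may vary with the step. The proofs of Theorems 3 and 5 remain valid with $L$ replaced by the smallest list size used. The requirement in [4, Section V] that the sizes be nondecreasing is therefore not needed for achieving the symmetric capacity.

Second, Theorems 3 and 5 use no property of $G_N$, so they hold for any invertible matrix. If the matrix and the channel may depend on $N$, failure already occurs in passing from two paths to three.

*Theorem 6*: For every $\eta\in(0,1)$ there is $c>0$ such that, for arbitrarily large $N$, there are an invertible $N\times N$ matrix in place of $G_N$, a code with all $f_i=0$, and a binary symmetric channel with crossover probability of order $1/N$, for which

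$$\bar e(\mathrm{SCL}_2)\le\eta\qquad\text{and}\qquad P_e(\mathrm{SCL}_L)\ge1-\eta\quad(3\le L\le cN).$$

*Proof*: Let the crossover probability $p$ be small, and put $m=\lfloor\eta/(20p)\rfloor$ and $T=\lceil p^{-1}\ln(2/\eta)\rceil$. The coordinates consist of $m$ ballast pairs, $4m+1$ decoys, and $T$ quintuples. The bits $u_i$ are the following independent linear functions of the codeword, in order.

1. The parity of all ballast coordinates, then that of all decoys (information).
2. The sums of the first decoy with each other decoy (frozen).
3. The parities of the first $m-1$ pairs (information).
4. For each quintuple, its first coordinate (information), followed by the sums of that coordinate with the other four (frozen).
5. The first coordinate of each pair (frozen).

The *weight* of a path is its metric divided by that of the transmitted path. Let $\omega(s)<1$ be the odds that $s$ noise bits have odd parity, and put $\rho=\omega(1)$. The function $\omega$ is increasing, $\rho<\omega(2)<2\rho$, and $\omega(2m)<1/2$. Assume that no ballast or decoy coordinate is flipped. This fails with probability at most $(6m+1)p$.

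After step 1, a list of size two holds the transmitted path and the path with only the decoy parity wrong. A longer list also holds the path with only the ballast parity wrong. After step 2, every path with the wrong decoy parity has weight below $\rho$.

During step 3, a path specifies the parities of the pairs processed so far and the parity of the remaining ballast. If two or more of these are wrong, its weight is at most $\omega(2)\omega(2m)<\rho$. If exactly one is wrong and the decoy parity is right, its weight is at least $\omega(2)$. Among paths of the latter kind, the one with the wrong remaining parity is heaviest, and both its extensions are of the same kind.

So for $3\le L\le m+1$, step 3 ends with the transmitted path and $L-1$ paths of weight $\omega(2)$. These paths persist in step 4 until the first coordinate of some quintuple is flipped. Their $L$ wrong extensions then have weight at least $\omega(2)/\rho>1$, and the transmitted path is discarded. Hence

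$$P_e(\mathrm{SCL}_L)\ge1-(6m+1)p-(1-p)^T.$$

For $L=2$, step 3 ends with the transmitted path and a path of weight below $\rho$. Suppose that no quintuple has two or more flips. At each information bit of step 4, only the sibling of the transmitted path can then have weight at least one. After the four frozen bits, a wrong decision on that quintuple contributes a factor at most $\rho^3$, so the other listed path again has weight below $\rho$. Step 5 increases no weight. Hence

$$\bar e(\mathrm{SCL}_2)\le(6m+1)p+10Tp^2.$$

Both claims follow for small $p$, since $N=6m+1+5T$. ∎

By (3), a list of size $K+1$ is always within a factor three of a list of size two. So a range of failing sizes linear in $N$ is the longest possible, up to the constant, when $\eta<1/4$.

Some limits of our results should be stated. The proof of Theorem 4 gives $L_0=2^{80004}$ and needs enormous block lengths. It rules out a general monotonicity theorem, but does not predict failure for codes in current use. It also uses dynamic frozen bits. We have not settled whether the same behavior can occur for Arıkan's information sets with only a CRC, or whether the factor $1+1/L$ in (2) can be replaced by one for $G_N$.

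In conclusion, the reliability of SC decoding always carries over to SCL decoding, but the reliability of one list size need not carry over to a larger one, even at rates approaching the symmetric capacity. The cause lies in the rule of keeping the most likely paths. With the subtraction (13), a list decoder is guaranteed, on every code, to perform within an explicit factor of every causal decoder whose list is no longer.
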